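\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}

\title{Sharp Convergence Thresholds of Belief Propagation\\ for Pairwise Linear Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian belief propagation (BP) lets the agents of a network estimate their own state vectors from observations shared with their neighbors. For this pairwise linear Gaussian model, the message information matrices always converge, and the means converge exactly when a network-wide matrix $Q$, built from the limiting messages, has spectral radius below one. In this paper, we locate the spectrum of $Q$ in terms of a coupling parameter $r<1$ that can be bounded from local signal-to-noise ratios. All eigenvalues lie in the oval $2|\lambda|<r(|1-\lambda|+|1+\lambda|)$, and they fill it densely as the model varies. BP converges on every model with coupling $r$ and state dimension at most $N$, whatever the graph, if and only if $r^2\le (N+1)/(2N)$. We also obtain the optimal geometric rate for the information matrices and, for unrestricted dimension, the exact threshold for each damping factor.
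\end{abstract}

\section{Introduction}

Clock synchronization, cooperative localization and power state estimation have a common structure: each agent has an unknown state, and each observation involves the states of two neighbors. When the observations are linear and the noise is Gaussian, belief propagation (BP) is a natural distributed estimator. It uses only messages between neighbors, and its means are exact whenever the messages converge \cite{WF}. On graphs with cycles, the difficulty is to know in advance whether they will.

For scalar states this is well understood. Walk-summability \cite{MJW} and convex decomposability \cite{MVR} imply convergence, and every scalar pairwise linear Gaussian model has these properties \cite{YZF}; see also \cite{LW}. For vector states, Du, Ma, Wu, Kar and Moura \cite{source,journal} proved that the information matrices converge and that the means converge if and only if $\rho(Q)<1$, where $Q$ is the limiting mean update matrix. Later sufficient conditions bound the norm of each agent's block of $Q$ \cite{DKM,MSFS} or require a preconditioned form of walk-summability \cite{KSP}. Marelli et al.\ \cite{MSFS} also give a rate for the information matrices, under a dominance assumption and in terms of their limit. Yang, Zhang and Fu \cite{YZF} conjectured that the scalar theory extends to vectors, whereas Cheng et al.\ \cite{HGBP} recently reported a non-convergent example with two-dimensional states. To our knowledge, no earlier result says how strong the coupling must be before vector BP can fail.

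We answer this question and sharpen both theorems of \cite{source}. Every model admits an \emph{$r$-splitting} (Definition~\ref{def:split}) for some $r<1$. In terms of $r$ we prove the following.
\begin{itemize}
\item The information matrices converge at rate $q^2$, where $q=r/(1+\sqrt{1-r^2})$, and this rate is optimal (Theorem~\ref{thm:info}).
\item The eigenvalues of $Q$ lie in an explicit oval, in which they are dense as the model varies. In particular $\rho(Q)<r/\sqrt{1-r^2}$, with a matching error bound at every iteration (Theorems~\ref{thm:oval} and~\ref{thm:main}).
\item For states of dimension at most $N$, convergence is guaranteed if and only if $r^2\le(N+1)/(2N)$ (Theorems~\ref{thm:dim} and~\ref{thm:main}). The case $N=1$ is the known scalar theorem.
\end{itemize}
The last result gives a test that two neighbors can apply before BP is run. If $s_i$ is the signal-to-noise ratio (SNR) of agent $i$, then BP converges whenever
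\begin{equation}\label{eq:test}
(N-1)\,s_is_j<(N+1)(1+s_i+s_j)\quad\text{on every link }\{i,j\},
\end{equation}
and the boundary of this condition cannot be moved. These thresholds are exact for classes of models. An individual model above the threshold, such as one on a tree, may still converge.

Convergence can also be sought by changing the algorithm, for instance by regularizing the messages \cite{KSPreg} or adding a coarse level \cite{HGBP}. Our subject is the standard synchronous algorithm. The only variant we treat is damping, for which the oval gives an exact answer.

\section{Computation Model}

The network is a finite connected simple graph with at least two agents. A link $\{i,j\}$ gives two arcs $e=(i,j)$ and $\bar e=(j,i)$, and $\B(i)$ is the set of arcs leaving $i$. Throughout, $e=(i,j)$, sums $\sum_f$ run over $\B(i)$, and sums $\sum_{f\ne e}$ run over $\B(i)\setminus\{e\}$.

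Agent $i$ has a state $x_i\in\mathbb R^{N_i}$ with prior $\mathcal N(0,W_i)$, $W_i\succ0$. Each link carries one observation
\[
y_e=y_{\bar e}=A_ex_i+A_{\bar e}x_j+z_e,\qquad z_e\sim\mathcal N(0,R_e),\quad R_e=R_{\bar e}\succ0,
\]
where every $A_e$ has full column rank. The states and the noises of the different links are independent. Put
\[
D_e=A_e^TR_e^{-1}A_e,\quad B_e=A_e^TR_e^{-1}A_{\bar e},\quad c_e=A_e^TR_e^{-1}y_e,\quad J_i=W_i^{-1}+\sum_fD_f .
\]
The centralized estimate $\hat x$ is the posterior mean. Its normal equations can be written as
\begin{equation}\label{eq:normal}
W_i^{-1}\hat x_i=\sum_f g_f,\qquad g_e=c_e-D_e\hat x_i-B_e\hat x_j .
\end{equation}

At iteration $\ell$ of BP, the message sent to agent $i$ by the factor of link $\{i,j\}$ is proportional to $\exp(-\frac12x_i^T\Omega_e^{(\ell)}x_i+x_i^T\omega_e^{(\ell)})$. Carrying out the Gaussian integrals in the sum-product rule gives, for $\ell\ge1$,
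\begin{align}
K_e^{(\ell)}&=W_i^{-1}+D_e+\sum_{f\ne e}\Omega_f^{(\ell-1)}, &
\Omega_e^{(\ell)}&=D_e-B_e[K_{\bar e}^{(\ell)}]^{-1}B_e^T,\label{eq:bpK}\\
v_e^{(\ell)}&=[K_e^{(\ell)}]^{-1}\Big(c_e+\sum_{f\ne e}\omega_f^{(\ell-1)}\Big), &
\omega_e^{(\ell)}&=c_e-B_ev_{\bar e}^{(\ell)}.\label{eq:bpv}
\end{align}
The belief mean of agent $i$ is
\begin{equation}\label{eq:belief}
\mu_i^{(\ell)}=\Big(W_i^{-1}+\sum_f\Omega_f^{(\ell)}\Big)^{-1}\sum_f\omega_f^{(\ell)} .
\end{equation}
The algorithm starts from arbitrary $\Omega_e^{(0)}\succeq0$ and arbitrary $\omega_e^{(0)}$. By induction and the Woodbury identity, all iterates exist, and for $\ell\ge1$
\begin{equation}\label{eq:pd}
\Omega_e^{(\ell)}=A_e^T\big[R_e+A_{\bar e}(K_{\bar e}^{(\ell)}-D_{\bar e})^{-1}A_{\bar e}^T\big]^{-1}A_e
\succeq A_e^T\big[R_e+A_{\bar e}W_jA_{\bar e}^T\big]^{-1}A_e\succ0 .
\end{equation}
We say that \emph{BP converges} on a model if $\mu_i^{(\ell)}\to\hat x_i$ for every agent and every such initialization. Below, $H$ denotes conjugate transposition, $\star$ marks a limit, and $\|\cdot\|$ is the Euclidean or spectral norm.

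\section{Convergence Analysis}

We first define the coupling parameter. We then treat the information matrices, whose recursion does not involve the means, and after that the means. The examples that establish sharpness of the thresholds come last.

\begin{definition}\label{def:split}
Let $0<r<1$. An \emph{$r$-splitting} is a family of real matrices $V_e$ such that
\[
B_e=-rV_e^TV_{\bar e}\ \text{ for every arc},\qquad F_i:=J_i-\sum_fV_f^TV_f\succ0\ \text{ for every agent}.
\]
We write $\M(r)$ for the class of models, on all graphs, that have an $r$-splitting, and $\M(r,N)$ for those among them with all $N_i\le N$.
\end{definition}

A splitting writes the posterior quadratic form as a sum of node terms $x_i^TF_ix_i$ and link terms $\|V_ex_i\|^2+\|V_{\bar e}x_j\|^2-2r(V_ex_i)^TV_{\bar e}x_j$. It is a quantitative vector version of pairwise normalizability \cite{MJW} and convex decomposability \cite{MVR}. We use the constants
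\[
\eps=1-r^2,\qquad q=\frac{r}{1+\sqrt\eps},\qquad \gamma=\frac r{\sqrt\eps},\qquad \gamma_N=\frac{r}{\sqrt{\eps+1/N}} .
\]
The SNR $s_i>0$ of agent $i$ is the largest eigenvalue of $W_i\sum_fD_f$. The next property shows that every model has a splitting.

\begin{property}\label{p:snr}
If $r<1$ and $r^2>s_is_j/((1+s_i)(1+s_j))$ on every link, then the model has an $r$-splitting with $V_e^TV_e\succeq D_e$ for all $e$.
\end{property}

\begin{proof}
Let $\tau_i=s_i/(1+s_i)$, so that $\sum_fD_f\preceq\tau_iJ_i$. Put $\theta_e=\log\tau_i/\log(\tau_i\tau_j)\in(0,1)$ and $V_e=\pm r^{-\theta_e}R_e^{-1/2}A_e$, with opposite signs on $e$ and $\bar e$. Since $\theta_e+\theta_{\bar e}=1$, we have $B_e=-rV_e^TV_{\bar e}$. Also $V_e^TV_e=r^{-2\theta_e}D_e$ and $1<r^{-2\theta_e}<(\tau_i\tau_j)^{-\theta_e}=1/\tau_i$. Hence $V_e^TV_e\succeq D_e$ and $F_i\succ0$.
\end{proof}

\paragraph{Information matrices.}
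Fix an $r$-splitting and put $M_e=K_e-V_e^TV_e$. At an iteration where all $M_e\succ0$, define
\begin{equation}\label{eq:CGL}
C_e=V_eM_e^{-1}V_e^T,\qquad G_e=V_eK_e^{-1}V_e^T=C_e(I+C_e)^{-1},\qquad L_e=I-r^2G_{\bar e}.
\end{equation}
Let $C,G,L$ be the block diagonal matrices with these blocks. Then $0\preceq G\prec I$, and $L$ lies in the set $\mathcal L$ of symmetric block diagonal matrices with $\eps I\preceq L\preceq I$. Recursion \eqref{eq:bpK} becomes
\begin{equation}\label{eq:Mrec}
\Omega_e^{(\ell)}=D_e-V_e^TV_e+V_e^TL_e^{(\ell)}V_e,\qquad
M_e^{(\ell+1)}=F_i+\sum_{f\ne e}V_f^TL_f^{(\ell)}V_f\succeq F_i .
\end{equation}
So positivity of the $M_e$ persists, and \eqref{eq:CGL}--\eqref{eq:Mrec} define a map $\mathcal G:\mathcal L\to\mathcal L$ with $L^{(\ell+1)}=\mathcal G(L^{(\ell)})$.

As in \cite{journal}, we use the part metric
\[
\operatorname{dist}(L,L')=\min\{t\ge0:\ \exp(-t)L'\preceq L\preceq\exp(t)L'\},
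\]
but we apply it to $L$ rather than to $\Omega$. The set $\mathcal L$ is complete in this metric and has diameter $\log(1/\eps)$. The next property is an instance of the Birkhoff-type contraction formula of \cite{LiW,LL}, and we include a direct proof.

\begin{property}\label{p:contr}
For all $L,L'\in\mathcal L$, $\operatorname{dist}(\mathcal G(L),\mathcal G(L'))\le q^2\operatorname{dist}(L,L')$.
\end{property}

\begin{proof}
Block $\bar e$ of $\mathcal G(L)$ is $\varphi(C_e)$, where $\varphi(c)=\eps+r^2/(1+c)$. This function is operator decreasing, and for $c\ge0$
\[
-\frac{c\varphi'(c)}{\varphi(c)}=\frac{r^2c}{(1+c)(1+\eps c)}\le\frac{r^2}{(1+\sqrt\eps)^2}=q^2 .
\]
If $L\preceq\exp(t)L'$ with $t\ge0$, then $M_e\preceq\exp(t)M_e'$ and $C_e\succeq\exp(-t)C_e'$. Hence $\varphi(C_e)\preceq\varphi(\exp(-t)C_e')\preceq\exp(q^2t)\varphi(C_e')$. Exchanging $L$ and $L'$ completes the proof.
\end{proof}

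\begin{theorem}\label{thm:info}
The matrices $\Omega_e^{(\ell)}$ have positive definite limits $\Omega_e^\star$ that do not depend on the initialization. For each $r$-splitting there is an $\ell_0$, also independent of the initialization, such that for $\ell\ge\ell_0$ all $M_e^{(\ell)}\succ0$ and
\begin{equation}\label{eq:inforate}
\pm\big(\Omega_e^{(\ell)}-\Omega_e^\star\big)\preceq q^{2(\ell-\ell_0)}\log(1/\eps)\,V_e^TV_e .
\end{equation}
For the splitting of Property~\ref{p:snr}, $\ell_0=1$. No rate smaller than $q^2$ holds throughout $\M(r,1)$.
\end{theorem}

\begin{proof}
Suppose all $M_e^{(\ell_0)}\succ0$. By Property~\ref{p:contr}, $\mathcal G$ has a unique fixed point $L^\star$, and
\[
t:=\operatorname{dist}(L^{(\ell)},L^\star)\le q^{2(\ell-\ell_0)}\log(1/\eps).
\]
Both matrices are $\preceq I$, so $\pm(L^{(\ell)}-L^\star)\preceq(1-\exp(-t))I\preceq tI$. With \eqref{eq:Mrec} this gives \eqref{eq:inforate}.

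For the splitting of Property~\ref{p:snr}, $K_e^{(1)}\succeq J_i-\sum_{f\ne e}D_f\succeq F_i+V_e^TV_e$, so $\ell_0=1$. Thus $\Omega^{(\ell)}$ and $K^{(\ell)}$ converge, uniformly in the initialization, to limits independent of it. Positive definiteness follows from \eqref{eq:pd}. For any other splitting, the run started at $\Omega_e^{(0)}=D_e$ has $K_e^{(1)}=J_i$, hence $M_e^{(\ell)}\succeq F_i$ for all $\ell$. Therefore $M_e^\star\succ0$, and uniform convergence supplies $\ell_0$.

For optimality, take a cycle with scalar states, $W_i=R_e=1$ and $A_e=\sqrt{s/2}$. It lies in $\M(r,1)$ when $s/(1+s)<r$. From $\Omega^{(0)}=0$ we get $K^{(1)}=1+s/2$ and $K^{(\ell+1)}=1+s-s^2/(4K^{(\ell)})$. The limit $K^\star=(1+s+\sqrt{1+2s})/2$ is never reached, because the update is injective. The ratio of successive errors tends to $(s/(2K^\star))^2$, which tends to $q^2$ as $s/(1+s)\uparrow r$.
\end{proof}

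The cycle shows that the convergence is in general geometric and no faster, so the double exponential rate in \cite[Theorem~1]{source} cannot be read literally. On the same cycle, the rate given by \cite[Theorem~1]{MSFS} is $s/(2K^\star)$, the square root of the true rate.

\paragraph{Means.}
With the information matrices at their limits, \eqref{eq:bpv} reads
\begin{equation}\label{eq:Q}
v^{(\ell+1)}=b-Qv^{(\ell)},\qquad (Qv)_e=[K_e^\star]^{-1}\sum_{f\ne e}B_fv_{\bar f},
\end{equation}
for a constant vector $b$. The recursion of \cite{source} uses the variable-to-factor means $(K_e^\star-D_e)^{-1}(K_e^\star v_e-c_e)$ instead of $v_e$. This changes $Q$ only by a similarity.

We do not assume that the information matrices have converged. Define the errors
\[
d_e=v_e-K_e^{-1}B_e\hat x_j-\hat x_i,\qquad \delta_i=\mu_i-\hat x_i ,
\]
where unmarked quantities belong to iteration $\ell$ and a superscript $+$ will mean iteration $\ell+1$. Then $\omega_e-\Omega_e\hat x_i=g_e-B_ed_{\bar e}$. Substituting this in \eqref{eq:bpv} and \eqref{eq:belief} and using \eqref{eq:normal}, we obtain
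\begin{equation}\label{eq:err}
K_e^+d_e^+=-\sum_{f\ne e}B_fd_{\bar f},\qquad \Big(W_i^{-1}+\sum_f\Omega_f\Big)\delta_i=-\sum_fB_fd_{\bar f}.
\end{equation}
At the limit $K=K^\star$ the first equation is $d^+=-Qd$. There we also allow complex $d$, with $\delta$ defined by the second equation.

Fix an $r$-splitting and let $\ell\ge\ell_0$. Let $\Pi$ be the symmetric permutation matrix that exchanges the blocks $e$ and $\bar e$, and let $S=r\Pi$. Then $L=I-SGS$. Define vectors indexed by the arcs:
\begin{equation}\label{eq:ports}
m_e=V_ed_e,\qquad p_e=V_e\delta_i,\qquad n=m+GSp,\qquad u=Sn-p .
\end{equation}

\begin{property}\label{p:err}
These vectors satisfy the following.

\noindent P\ref{p:err}.1: $\sum_fV_f^Tu_f=F_i\delta_i$. Hence $\kappa:=p^Hu=\sum_i\delta_i^HF_i\delta_i\ge0$.

\noindent P\ref{p:err}.2: $m^+=p-G^+Sn=(I-G^+)p-G^+u$.

\noindent P\ref{p:err}.3: If $K=K^\star$ and $d$ is an eigenvector of $-Q$ with eigenvalue $\lambda$, $|\lambda|\ge r$, then $m\ne0$, $\delta\ne0$ and $\kappa>0$.
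\end{property}

\begin{proof}
We have $-B_fd_{\bar f}=V_f^T(Sm)_f$ and $\Omega_f=D_f-r^2V_f^TG_{\bar f}V_f$. The second equation of \eqref{eq:err} is therefore $J_i\delta_i=\sum_fV_f^T(Sn)_f$, which is P\ref{p:err}.1. Subtracting the two equations of \eqref{eq:err} gives $K_e^+d_e^+=K_e^+\delta_i-V_e^T(Sn)_e$, which yields P\ref{p:err}.2.

For P\ref{p:err}.3, $m=0$ would give $\lambda d=d^+=0$. If $\delta=0$, then $p=0$ and $\lambda m=-GSm$, which is impossible since $\|GS\|<r$. Finally, $\delta\ne0$ gives $\kappa>0$.
\end{proof}

This recovers the criterion of \cite{source}, for the full iteration:
\begin{equation}\label{eq:crit}
\text{BP converges}\iff\rho(Q)<1 .
\end{equation}
Indeed, if $\rho(Q)<1$, the linear maps $d\mapsto d^+$ tend to $-Q$, so they are eventually uniform contractions in a suitable norm. If $-Q$ has an eigenvalue $|\lambda|\ge1$, start at $\Omega^{(0)}=\Omega^\star$ and $\omega_e^{(0)}=\Omega_e^\star\hat x_i+g_e-B_ed_{\bar e}$, with $d$ the real or the imaginary part of an eigenvector. The belief errors are then the real or imaginary parts of $\lambda^\ell\delta$, where $\delta\neq0$. They cannot both tend to zero, and one of them is unbounded if $|\lambda|>1$.

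We now locate the spectrum. Let
\[
\Lambda_r=\{\lambda\in\mathbb C:\ 2|\lambda|<r(|1-\lambda|+|1+\lambda|)\}.
\]
A nonzero $\lambda$ belongs to $\Lambda_r$ exactly when $1/\lambda$ lies strictly outside the ellipse
\begin{equation}\label{eq:ellipse}
\{r^{-1}\cos\xi+\mathrm i\,\gamma^{-1}\sin\xi:\ \xi\in\mathbb R\},
\end{equation}
whose foci are $\pm1$. So $\Lambda_r=-\Lambda_r$, it contains the disc $|\lambda|<r$, it is contained in the disc $|\lambda|<\gamma$, and it meets the real axis in $(-r,r)$. We will use the matrices
\[
\Phi(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad\theta\in\mathbb C,
\]
which are orthogonal reflections for real $\theta$.

\begin{theorem}\label{thm:oval}
For a model in $\M(r)$, every eigenvalue of $Q$ lies in $\Lambda_r$. In particular $\rho(Q)<\gamma$. Moreover, with $\mathcal E=m^T(I-r^2G^2)^{-1}m$, every run of BP satisfies
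\begin{equation}\label{eq:energy}
\sum_i(\mu_i^{(\ell)}-\hat x_i)^TJ_i(\mu_i^{(\ell)}-\hat x_i)\le\gamma^{2(\ell-\ell_0+1)}\,\mathcal E^{(\ell_0)}\qquad(\ell\ge\ell_0).
\end{equation}
\end{theorem}

\begin{proof}
Take $K=K^\star$ and an eigenvector of $-Q$ with eigenvalue $\lambda$. We may assume $|\lambda|\ge r$. Put $\zeta=1/\lambda$ and
\[
p'=Sn,\qquad w=p-\lambda n,\qquad w'=S(n-\lambda p).
\]
By P\ref{p:err}.2, $\lambda(n-GSp)=p-GSn$, that is, $w=Gw'$. Since $\kappa>0$ and $G^2\preceq G$, the numbers $p^Hp'$ and $w^Hw'$ are real and satisfy
\begin{equation}\label{eq:two}
\|p\|^2<p^Hp',\qquad\|w\|^2\le w^Hw' .
\end{equation}
Eliminating $n=\zeta(p-w)$ gives
\begin{equation}\label{eq:elim}
p'=S(\zeta p-\zeta w),\qquad w'=S((\zeta-\lambda)p-\zeta w).
\end{equation}
If $\lambda=\pm1$, then $w=-\zeta GSw$, so $w=0$ and $\|p'\|=r\|p\|$. This contradicts \eqref{eq:two}.

Otherwise write $\zeta=\cos\theta$ with $\theta=\xi+\mathrm i\eta$ and $\sin\theta\ne0$. Stack $\psi=(p;\,-w\cot\theta)$ and $\psi'=(p';\,-w'\cot\theta)$. As $\zeta-\lambda=-\sin^2\theta/\cos\theta$, equation \eqref{eq:elim} says that $\psi'=(\Phi(\theta)\otimes S)\psi$. The Hermitian part of $\Phi(\theta)\otimes S$ is $\cosh\eta\;\Phi(\xi)\otimes S$, which has norm $r\cosh\eta$. Thus \eqref{eq:two} gives
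\[
\|\psi\|^2<\Re\,\psi^H\psi'\le r\cosh\eta\,\|\psi\|^2 .
\]
So $r\cosh\eta>1$. Since $2\cosh\eta=|\zeta-1|+|\zeta+1|$, this means $\lambda\in\Lambda_r$.

For \eqref{eq:energy}, consider any run. The block row $[(I-r^2G^2)^{1/2},\ rG]$ has orthonormal rows, and $n=m+rG\Pi p$. Hence $\|n\|^2\le\mathcal E+\|p\|^2$. Since $r^2\|n\|^2=\|p+u\|^2=\|p\|^2+2\kappa+\|u\|^2$, we get
\begin{equation}\label{eq:in}
\|p\|^2+\eps^{-1}(2\kappa+\|u\|^2)\le\gamma^2\mathcal E .
\end{equation}
By P\ref{p:err}.2, $m^+=Z\,(p;\,u/\sqrt\eps)$ with $Z=[I-G^+,\ -\sqrt\eps\,G^+]$. Here
\[
ZZ^T=I-r^2(G^+)^2-2G^+(I-G^+)\preceq I-r^2(G^+)^2 .
\]
Therefore $\mathcal E^+\le\|p\|^2+\|u\|^2/\eps\le\gamma^2\mathcal E$. The left side of \eqref{eq:energy} equals $\|p\|^2+\kappa$, which is also at most $\gamma^2\mathcal E$ by \eqref{eq:in}. Induction on $\ell$ finishes the proof.
\end{proof}

Theorem~\ref{thm:oval} gives convergence for $r^2\le1/2$ in every dimension. To go further we use the dimension, which enters through one inequality.

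\begin{property}\label{p:dim}
If all $N_i\le N$ and $K=K^\star$, then $u^HCu\le N(u^HL^{-1}u+\kappa)$.
\end{property}

\begin{proof}
Fix $i$. Let $P_e=V_e^TL_eV_e$ and $P=F_i+\sum_fP_f$, so that $M_e=P-P_e$. Let $t_e\in[0,1)$ be the largest eigenvalue of $P^{-1}P_e$. Then
\[
(1-t_e)P_e\preceq t_eM_e,\qquad \sum_ft_f\le\sum_f\operatorname{tr}(P^{-1}P_f)\le N .
\]
Put $\alpha_e=u_e^HL_e^{-1}u_e$ and $\alpha=\delta_i^HF_i\delta_i+\sum_f\alpha_f$. By P\ref{p:err}.1, $V_e^Tu_e=F_i\delta_i-\sum_{f\ne e}V_f^Tu_f$. Applying Cauchy--Schwarz to each side of this identity gives, for every $x\in\mathbb C^{N_i}$,
\[
|x^HV_e^Tu_e|^2\le\alpha_e\,x^HP_ex,\qquad |x^HV_e^Tu_e|^2\le(\alpha-\alpha_e)\,x^HM_ex .
\]
Since $u_e^HC_eu_e=\max_{x\ne0}|x^HV_e^Tu_e|^2/(x^HM_ex)$, it follows that
\[
(1-t_e)\,u_e^HC_eu_e\le t_e\alpha_e,\qquad t_e\,u_e^HC_eu_e\le t_e(\alpha-\alpha_e).
\]
Adding these gives $u_e^HC_eu_e\le t_e\alpha$. Now sum over $e\in\B(i)$ and over $i$.
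\end{proof}

\begin{theorem}\label{thm:dim}
For a model in $\M(r,N)$, $\rho(Q)<\max\{1,\gamma_N\}$.
\end{theorem}

\begin{proof}
Take $K=K^\star$ and an eigenvector of $-Q$ with eigenvalue $\lambda$, $|\lambda|\ge1$. We must show that $|\lambda|<\gamma_N$. By Theorem~\ref{thm:oval}, $\zeta=1/\lambda$ is not real. As in the bound of Kotani and Sunada on non-real poles of graph zeta functions \cite{KS}, this forces an extra identity. Here it says that a random variable attached to the eigenvector has mean zero. We will bound the variance of this variable from both sides.

\emph{Step 1: the random variable.} Let $E=(I+\eps C)^{-1}$, so $0\prec E\preceq I$. From \eqref{eq:CGL},
\begin{equation}\label{eq:E}
\eps C=E^{-1}-I,\qquad\eps L^{-1}=I-SES,\qquad L^{-1}S(I-G)=SE .
\end{equation}
Let $k=p-Cu$. By P\ref{p:err}.2, $\lambda m=(I-G)k$, so $k\neq0$. By \eqref{eq:ports}, $Sm=Lp+u$. Hence $p+L^{-1}u=\zeta SEk$, and subtracting $k$ gives $(C+L^{-1})u=(\zeta SE-I)k$. Set
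\[
\Gamma=E^{1/2}SE^{1/2},\qquad\tilde u=E^{-1/2}u,\qquad h=\eps E^{1/2}k .
\]
Then $\Gamma$ is real symmetric, $\|\Gamma\|\le r$, and by \eqref{eq:E} the last equation becomes
\begin{equation}\label{eq:uh}
(I-\Gamma^2)\tilde u=(\zeta\Gamma-I)h .
\end{equation}
Scale the eigenvector so that $h^H(I-\Gamma^2)^{-1}h=1$. Let $a$ be the random variable on the spectrum of $\Gamma$ defined by $\E\,\phi(a)=h^H\phi(\Gamma)(I-\Gamma^2)^{-1}h$ for all functions $\phi$, and let $\sigma=\E a^2<1$. By \eqref{eq:uh},
\begin{equation}\label{eq:spec}
\tilde u^Hh=\bar\zeta\,\E a-1,\qquad\tilde u^H\phi(\Gamma)\tilde u=\E\,\frac{|1-\zeta a|^2\phi(a)}{1-a^2}.
\end{equation}
On the other hand, $\tilde u^Hh=\eps u^Hk=\eps\kappa-\eps u^HCu$ is real. Since $\zeta$ is not real,
\begin{equation}\label{eq:mean0}
\E a=0,\qquad\eps u^HCu=1+\eps\kappa>1 .
\end{equation}

\emph{Step 2: a lower bound on the variance.} By \eqref{eq:E} and \eqref{eq:spec},
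\[
\eps u^H(C+L^{-1})u=\tilde u^H(I-\Gamma^2)\tilde u=1+|\zeta|^2\sigma .
\]
With \eqref{eq:mean0} this gives $\eps(u^HL^{-1}u+\kappa)=|\zeta|^2\sigma$. Property~\ref{p:dim} and \eqref{eq:mean0} now yield
\begin{equation}\label{eq:lower}
\sigma>|\lambda|^2/N .
\end{equation}

\emph{Step 3: an upper bound on the variance.} Put $\vartheta=2\Re\zeta/(1+|\zeta|^2)\in(-1,1)$. From $\pm\Pi\preceq I$ we get $0\preceq I-E\preceq I\pm\Gamma/r$. Invert these two inequalities, average them with the weights $(1\pm r\vartheta)/2$, and invert again. The result is
\[
I-E\preceq(I-\Gamma^2/r^2)(I-\vartheta\Gamma)^{-1}.
\]
(If $I-E$ is singular, apply this argument to $tE$ and $t\Gamma$ and let $t\uparrow1$.) Since $\tilde u^H(I-E)\tilde u=\eps u^HCu>1$, equation \eqref{eq:spec} gives
\begin{equation}\label{eq:moment}
1<\E\,\frac{|1-\zeta a|^2(1-a^2/r^2)}{(1-a^2)(1-\vartheta a)} .
\end{equation}
Define
\[
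\beta=1-\vartheta^2,\qquad I_1=\E\frac{a^2}{1-\vartheta a},\qquad I_2=\E\frac{a^2}{1-a^2},
\]
which are all positive. Because $\E a=0$, we have $\E(1-\vartheta a)^{-1}=1+\vartheta^2I_1$. Substitute $|1-\zeta a|^2=(1+|\zeta|^2)(1-\vartheta a)-|\zeta|^2(1-a^2)$ in \eqref{eq:moment}. Its right side becomes
\[
(1+|\zeta|^2)(1-\eps I_2/r^2)-|\zeta|^2\big(1-(r^{-2}-\vartheta^2)I_1\big).
\]
As $1-r^2\vartheta^2=\beta+\eps\vartheta^2$, inequality \eqref{eq:moment} is equivalent to
\begin{equation}\label{eq:I12}
\eps(1+|\lambda|^2)\,I_2<(\beta+\eps\vartheta^2)\,I_1 .
\end{equation}

To compare $I_1$ with $I_2$, let $Y=(1-a^2)/(1-\vartheta a)>0$, so that $\E Y=1-\beta I_1>0$. Dividing the identity $2(1-\vartheta a)=\vartheta^2(1-a^2)+(1-\vartheta a)^2+\beta$ by $(1-a^2)(1-\vartheta a)$ gives
\[
\frac2{1-a^2}=\frac{\vartheta^2}{1-\vartheta a}+\frac1Y+\beta\,\frac{(1-\vartheta a)^{-2}}{Y}.
\]
Take expectations and apply $\E(X^2/Y)\ge(\E X)^2/\E Y$ to the last two terms:
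\[
2(1+I_2)\ge\vartheta^2(1+\vartheta^2I_1)+\frac{1+\beta(1+\vartheta^2I_1)^2}{1-\beta I_1}=\frac{2+\vartheta^2I_1}{1-\beta I_1}.
\]
Rearranged, this is $I_2/I_1\ge\beta(1+I_2)+\vartheta^2/2$. By Jensen's inequality, $1+I_2\ge1/(1-\sigma)$. So \eqref{eq:I12} gives
\[
\eps(1+|\lambda|^2)<\frac{\beta+\eps\vartheta^2}{\beta/(1-\sigma)+\vartheta^2/2}\le\max\{1-\sigma,\ 2\eps\}.
\]
The left side is at least $2\eps$, so it is less than $1-\sigma$. That is, $\sigma<r^2-\eps|\lambda|^2$. Together with \eqref{eq:lower}, this gives $|\lambda|^2(\eps+1/N)<r^2$.
\end{proof}

\paragraph{Sharpness.}
Both families of examples come from the following construction. Take a complete bipartite graph, matrices $V_e$ with $\sum_fV_f^TV_f=I$ at every agent, and numbers $s,s'>0$. For $e$ directed from left to right, and for a small $\chi>0$, let
\[
A_e=\begin{pmatrix}\sqrt s\,V_e\\ \chi I\\0\end{pmatrix},\qquad
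A_{\bar e}=\begin{pmatrix}-\sqrt{s'}\,V_{\bar e}\\0\\ \chi I\end{pmatrix},\qquad R_e=I,
\]
and let $W_i^{-1}=(1-\chi^2|\B(i)|)I$ at every agent. The coefficient matrices have full column rank, and the SNRs on the two sides tend to $s$ and $s'$ as $\chi\to0$. Rescale the states by $\sqrt{1+s}$ on the left and $\sqrt{1+s'}$ on the right, which changes $Q$ by a similarity. Then
\begin{equation}\label{eq:normalized}
J_i=I,\qquad B_e=-tV_e^TV_{\bar e},\qquad t=\sqrt{\frac{ss'}{(1+s)(1+s')}} .
\end{equation}
Every $t\in(0,1)$ occurs, and the matrices $\sqrt{t/r}\,V_e$ form an $r$-splitting for each $r\in(t,1)$.

In the examples we write $G_e=V_eK_e^{-1}V_e^T$ and $m_e=V_ed_e$ with the unscaled $V_e$. By Theorem~\ref{thm:info}, $K^\star$ is the limit of the iteration $K_e^+=I-t^2\sum_{f\ne e}V_f^TG_{\bar f}V_f$ started at $K_e=I$. So it does not depend on $\chi$ and inherits the symmetries of \eqref{eq:normalized}. By induction, $0\preceq G_e\preceq I$ and $(1-t^2)I\preceq K_e\preceq I$. From now on $K=K^\star$. The nonzero eigenvalues of $-Q$ are those of the map
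\begin{equation}\label{eq:mmap}
m_e^+=tV_eK_e^{-1}\sum_{f\ne e}V_f^Tm_{\bar f},
\end{equation}
because the two matrices are products of the same two factors in opposite orders.

\begin{property}\label{p:ex}
Fix $s,s'$, and hence $t$.

\noindent P\ref{p:ex}.1: For each $N$, there is a sequence of such models with all $N_i\le N$ and with eigenvalues of $-Q$ tending to $\pm\mathrm i\,t/\sqrt{1-t^2+1/N}$.

\noindent P\ref{p:ex}.2: For each real $\xi$, there is a sequence of such models with eigenvalues of $-Q$ tending to $t/(\cos\xi\pm\mathrm i\sqrt{1-t^2}\sin\xi)$.
\end{property}

\begin{proof}
For P\ref{p:ex}.1, put $N+1$ scalar agents on the left and $\nu$ agents on the right. On the left let $V_e=\nu^{-1/2}$. The state of a right agent lies in the $N$-dimensional space of vectors in $\mathbb R^{N+1}$ with zero sum, and $V_e$ reads the coordinate indexed by the neighbor. At a right agent, $\sum_fV_f=0$ and $V_eV_e^T=N/(N+1)$.

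By symmetry, $G_e$ takes one value $g$ on the arcs leaving the left side and one value $g'$ on the others. On the left, $K_e=1-t^2g'(1-1/\nu)$. As $\nu\to\infty$ we have $g\le1/(\nu(1-t^2))\to0$. Hence $K_e\to I$ on the right, and $g'\to N/(N+1)$. The map \eqref{eq:mmap} preserves the vectors that equal some $m_1$ on all arcs leaving the left and some $m_2$ on the others, and it acts on them by
\[
m_1^+=\frac{t(1-1/\nu)}{1-t^2g'(1-1/\nu)}\,m_2,\qquad m_2^+=-tg'\,m_1 .
\]
The square of either eigenvalue is the product of the two coefficients, which tends to $-t^2/(1-t^2+1/N)$.

For P\ref{p:ex}.2, put $\nu$ agents of dimension $\nu$ on each side, numbered $1,\dots,\nu$. Let $\mathbf e_k$ be the standard basis of $\mathbb R^\nu$, let $\one$ be the all-ones vector, and set
\[
U_k=\begin{pmatrix}\one^T/\nu\\ \mathbf e_k^T-\one^T/\nu\end{pmatrix},\qquad\text{so that}\quad\sum_kU_k^TU_k=I .
\]
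For an arc $e$ pointing to agent number $k$, let $V_e=U_k$ if $e$ leaves the left side and $V_e=\Phi(\xi)U_k$ otherwise. With $\Sigma=t\Phi(\xi)$, an arc from number $k'$ to number $k$ has $B_e=-U_k^T\Sigma U_{k'}$, whichever side it leaves. By symmetry, the $2\times2$ matrix $G_0=U_kK_e^{-1}U_k^T$ is the same for all arcs. Put $\Theta=\Sigma G_0\Sigma$, so $0\preceq\Theta\preceq t^2I$. In the coordinates $m_e=U_kd_e$,
\[
K_e=I-\sum_{l\ne k}U_l^T\Theta U_l,\qquad m_e^+=U_kK_e^{-1}\sum_{l\ne k}U_l^T\Sigma m_0
\]
whenever all $m_f$ equal one vector $m_0$.

Let $P=\operatorname{diag}(1,0)$, $w=(I-\Theta P)^{-1}\Sigma m_0$ and $x=\sum_lU_l^Tw=w_1\one$. Then $U_lx=Pw$ for every $l$, and so $K_ex=U_k^Tw+\sum_{l\ne k}U_l^T\Sigma m_0$. Thus constant vectors are mapped to constant vectors by
\begin{equation}\label{eq:2by2}
m_0^+=(P-G_0)(I-\Theta P)^{-1}\Sigma\,m_0 .
\end{equation}
For $l\ne k$ we have $\|U_l\mathbf e_k\|^2=2/\nu^2$. Therefore
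\[
0\le\mathbf e_k^T(K_e^{-1}-I)\mathbf e_k\le\frac{\mathbf e_k^T(I-K_e)\mathbf e_k}{1-t^2}\le\frac{2t^2}{\nu(1-t^2)} .
\]
Since also $\|\one/\nu\|\to0$ and $K_e^{-1}$ is bounded, $G_0\to\operatorname{diag}(0,1)$ as $\nu\to\infty$. The matrix in \eqref{eq:2by2} then tends to
\[
\frac t{1-t^2\sin^2\xi}\begin{pmatrix}\cos\xi&\sin\xi\\-(1-t^2)\sin\xi&\cos\xi\end{pmatrix},
\]
which has the stated eigenvalues.
\end{proof}

We can now state the main result. By damping with factor $\alpha\in(0,1]$ we mean replacing \eqref{eq:Q} by $v^{(\ell+1)}=(1-\alpha)v^{(\ell)}+\alpha(b-Qv^{(\ell)})$.

\begin{theorem}\label{thm:main}
Let $0<r<1$ and $N\ge1$.
\begin{enumerate}
\item[(i)] BP converges on every model in $\M(r,N)$ if and only if
\[
r^2\le\frac{N+1}{2N}.
\]
Above this threshold, the supremum of $\rho(Q)$ over $\M(r,N)$ is $\gamma_N$, and the belief means are unbounded for some model and initialization.
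\item[(ii)] The eigenvalues of $Q$, taken over all models in $\M(r)$, form a dense subset of $\Lambda_r$. The supremum of $\rho(Q)$ over $\M(r)$ is $\gamma$.
\item[(iii)] The recursion damped with factor $\alpha$ converges from every initial vector on every model in $\M(r)$ if and only if $r^2\le(3-2\alpha)/(4-2\alpha)$. If $r^2>3/4$, there is one model in $\M(r)$ on which it fails for every $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The condition is equivalent to $\gamma_N\le1$. Its sufficiency follows from Theorem~\ref{thm:dim} and \eqref{eq:crit}. If $\gamma_N>1$, then Theorem~\ref{thm:dim} and P\ref{p:ex}.1 with $t\uparrow r$ identify the supremum. The argument after \eqref{eq:crit} then gives unbounded belief means.

(ii) Inclusion is Theorem~\ref{thm:oval}. As $t$ ranges over $(0,r)$ and $\xi$ over $\mathbb R$, the reciprocals of the limits in P\ref{p:ex}.2 trace confocal ellipses that fill the exterior of \eqref{eq:ellipse}. This gives density, and $\mathrm i\gamma$ lies in the closure of $\Lambda_r$.

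(iii) Since $1\notin\Lambda_r$, the damped recursion converges from every initial vector exactly when $|1-\alpha+\alpha\lambda|<1$ for all eigenvalues $\lambda$ of $-Q$. This holds for $\lambda=0$. For $\lambda\ne0$ it is equivalent to $|1/\lambda-c|>1-c$, where $c=(1-\alpha)/(2-\alpha)\le1/2$. The point $c$ lies inside the ellipse \eqref{eq:ellipse}, and its squared distance to the point of the ellipse with parameter $\xi$ is
\[
(\cos\xi-c/r)^2+(1-c^2)/\gamma^2 .
\]
The stated condition is equivalent to $\gamma^2\le3-2\alpha=(1+c)/(1-c)$. If it holds, all these distances are at least $1-c$, and Theorem~\ref{thm:oval} gives convergence.

If it fails, then $\gamma>1$, so $r>c$ and we can take $\cos\xi=c/r$. The open disc of radius $1-c$ about $c$ then meets the exterior of the ellipse, and P\ref{p:ex}.2 gives a divergent model. When $\gamma^2>3$, the same argument with $c=1/2$ gives an eigenvalue with $|1/\lambda-1/2|<1/2$. This means $\Re\lambda>1$, which rules out every $\alpha$.
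\end{proof}

\begin{corollary}
If all $N_i\le N$ and \eqref{eq:test} holds, then BP converges. Conversely, if $(N-1)ss'>(N+1)(1+s+s')$, then BP fails on bipartite models with all $N_i\le N$ whose SNRs on the two sides are arbitrarily close to $s$ and $s'$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:test} says that $s_is_j/((1+s_i)(1+s_j))<(N+1)/(2N)$. Apply Property~\ref{p:snr} and Theorem~\ref{thm:main}(i). The converse is P\ref{p:ex}.1.
\end{proof}

For a common bound on the SNRs, the critical value is $3+2\sqrt3$ when $N=2$ and $2+\sqrt6$ when $N=3$. It decreases to $1+\sqrt2$ as $N\to\infty$.

The blockwise norm tests of \cite{DKM,MSFS} cannot give such a guarantee. In the models of P\ref{p:ex}.1, the block of $Q$ belonging to a left agent is a multiple of $(\one\one^T-I)\otimes V_{\bar e}$ with coefficient of order $\nu^{-1/2}$, so its norm is of order $\sqrt\nu$. The coordinates used in those papers change this norm by a bounded factor. Hence both tests fail for large $\nu$, however small the SNR is.

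\section{Conclusion}

We have determined the worst-case behavior of Gaussian BP on pairwise linear Gaussian models as a function of the coupling $r$. The information matrices converge at the optimal rate $q^2$, and the eigenvalues of the mean update fill the oval $\Lambda_r$ densely. For states of dimension at most $N$, the belief means are guaranteed to reach the centralized estimate exactly when $r^2\le(N+1)/(2N)$. This yields the test \eqref{eq:test}, which needs only the SNRs of neighboring agents and a bound on the dimension. When the dimension is unrestricted, damping raises the threshold on $r^2$ from $1/2$ towards $3/4$ and no further.

\end{document}
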